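\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\SEXP}{\Sigma_2^{\mathrm{EXP}}}
\newcommand{\It}{\mathit{It}}
\newcommand{\ba}{\bar a}
\newcommand{\bb}{\bar b}
\newcommand{\bc}{\bar c}
\newcommand{\bt}{\bar t}
\newcommand{\item@case}{}
\newcommand{\pcase}[1]{\smallskip\noindent$\circ$ {\bf #1}:}
\newcommand{\pfof}[1]{\bigskip\noindent{\bf Proof of #1}:}

\title{The Price of Nested Negation in a Constraint Store over the Herbrand Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Apt and Vermeulen propose to extend a constraint store from equations and disequations to arbitrary formulas. We determine the price of this extension over the Herbrand algebra of any language with a constant and a symbol of arity at least two.

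For each fixed $d\geq 3$, satisfiability of formulas with at most $d$ nested negations is complete for nondeterministic $(d-1)$-fold exponential time. For $d=1,2$ it is complete for $\NEXP$ and $\NEXP^{\NP}$ if the language is finite, and for $\Sigma_2^p$ and $\NEXP$ if it is infinite. We also settle the complexity for every fixed number of quantifier blocks. Finally, for $1\leq e<d$, a sound policy that stores formulas with at most $e$ nested negations must, on some formulas with $d$, report an error or build a state of $(d-e)$-fold exponential size. An equivalent store of $(d-e)$-fold exponential size always exists.
\end{abstract}

\section{Introduction}

Unification solves equations over the Herbrand algebra, and disequations add little to the difficulty. Take a language with a constant $0$ and a binary symbol $f$. The formula
\begin{equation}\label{f1}
\neg(x=0)\ \wedge\ \neg(x=f(0,0))
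\end{equation}
is satisfiable simply because each conjunct is: over an infinite Herbrand universe disequations are independent \cite{Col84}. This changes when a local variable appears under a negation. The conjuncts of
\begin{equation}\label{f2}
\neg(x=0)\ \wedge\ \neg\exists y\,\exists z\;x=f(y,z)
\end{equation}
have a common solution only if the language has a third symbol. A second negation has a further effect. The formula
\begin{equation}\label{f3}
\neg\exists y\,\exists z\;(x=f(y,z)\wedge\neg(y=z))
\end{equation}
forces two subterms of $x$, however large, to be equal.

Apt and Vermeulen \cite{AV02} evaluate first-order formulas as constraint programs. Their semantics takes a store management policy \emph{infer} as a parameter. Their strongest concrete policy for the Herbrand algebra keeps equations and disequations, which suffices for (\ref{f1}). Beyond that they suggest admitting existential and then arbitrary formulas to the store, and they leave the work to unspecified procedures \emph{elim} and \emph{solve}.

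We ask how far this sequence of policies can be continued, and at what cost. The language of \cite{AV02} has no universal quantifier, so the natural measure is the number of nested negations. It is known that the full theory is decidable \cite{Mal71,Mah88}, that it needs time given by a tower of exponentials whose height grows with the formula \cite{Vor96}, and that $k$ quantifier alternations can be handled in $k$-fold exponential time \cite{ZSM04}. These results leave open what each individual negation costs.

We give matching upper and lower bounds at every level, for all languages with a constant and a symbol of arity at least two. From the third negation on, each one costs exactly one exponential. The first two behave differently, for the reasons visible in (\ref{f2}) and (\ref{f3}). In a finite language one negation can already force a term to have an exponentially large top part. It cannot force large subterms to be equal, and such equalities are what lets a formula look deep into its arguments. So the second negation adds only an alternation, and the tower starts to grow with the third. If one counts quantifier blocks instead, finite and infinite languages stay one exponential apart at every level from the third on.

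We also bound the size of the store itself. This bound holds for all sound policies, computable or not, and uses no assumption from complexity theory.

Section \ref{sec:towards} introduces the tools and Section \ref{sec:class} states the classification. Section \ref{sec:model} presents the formulas behind the lower bounds. Section \ref{sec:store} draws the consequences for store management, and Section \ref{sec:related} discusses earlier work. The proofs are in the appendix.

\section{Towards the classification}\label{sec:towards}

\paragraph{{\bf Preliminaries}}
Fix a countable language $L$ with a constant $0$ and a symbol $f$ of arity at least two. Variables range over the ground terms of $L$. Formulas are built from equations by $\wedge$, $\vee$, $\neg$ and $\exists$. The \emph{depth} of a formula is the largest number of nested negations in it. A \emph{$\Sigma_k$-formula} is a prenex formula with $k$ blocks of quantifiers, the first existential, and any quantifier-free matrix. A formula of depth $d$ can be rewritten as a $\Sigma_{d+1}$-formula of linear size.

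Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. We write $E_j$ for a bound of the form $\exp_j(n^{O(1)})$. The class $j$-$\NEXP$ is nondeterministic time $E_j$. The class $\SEXP=\NEXP^{\NP}$ consists of the problems solved in time $E_1$ by existential moves followed by universal ones. Completeness refers to polynomial-time many-one reductions. Constants may depend on $L$ and on the depth or the number of blocks.

An equation is \emph{flat} if it reads $x=y$ or $x=g(y_1,\dots,y_m)$. A formula is in \emph{block form} if it is $\exists\bar z\,M$, where $M$ is a Boolean combination of flat equations and of \emph{components}, which are again in block form. By naming subterms and moving quantifiers we obtain the following block forms, of linear size.
\begin{itemize}
\item For depth $d$, $M$ is built by $\wedge$ and $\vee$ from flat equations and negated components of depth at most $d-1$. For $d=0$ there are no components.
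\item For $\Sigma_1$ there are no components. For $\Sigma_k$ with $k\geq2$, $M$ is the negation of one $\Sigma_{k-1}$-component.
\end{itemize}

If $L$ is finite, let $L_0=L$. Otherwise let $L_0$ consist of $0$, $f$ and the symbols of the formula under study. A term whose head is outside $L_0$ is \emph{opaque}. The ground terms form the free $L_0$-algebra generated by the opaque terms, so we treat these as constants without proper subterms. There are none if $L$ is finite and infinitely many otherwise. The number $n\geq2$ bounds the size of the block form and the arities in $L_0$.

\paragraph{{\bf The top of a tuple}}
A \emph{position} $p$ of a tuple $\ba$ of ground terms is an index together with a path into the corresponding entry. Its \emph{level} is the length of the path, and $\ba|p$ is the subterm at $p$. We write $\ba\preceq_h\bb$ if
\begin{itemize}
\item[(i)] whenever $p$ has level below $h$ and $\ba|p$ has head $g\in L_0$, also $\bb|p$ has head $g$;
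\item[(ii)] whenever $p,q$ have level at most $h$ and $\ba|p=\ba|q$, also $\bb|p=\bb|q$.
\end{itemize}
By (i), the positions of $\ba$ of level at most $h$ are positions of $\bb$. We write $\ba\equiv_h\bb$ if both $\ba\preceq_h\bb$ and $\bb\preceq_h\ba$. A formula has \emph{radius} $h$ if it has the same truth value at any two tuples related by $\equiv_h$. Flat equations have radius $1$.

\paragraph{{\bf Patterns}}
We describe the values of local variables by \emph{patterns} over $\ba$. These are terms built with the symbols of $L_0$ from \emph{anchors}, which are positions of $\ba$, and from \emph{parameters}. Given ground values $\gamma$ for the parameters, $s[\ba,\gamma]$ is the result of replacing in $s$ each anchor $p$ by $\ba|p$ and each parameter by its value. Anchors, parameters and opaque terms have height $0$, and each symbol of $L_0$ adds $1$. An \emph{$R$-pattern} has height at most $R$ and anchors of level at most $R$.

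We call $\gamma$ \emph{$R$-fresh} for $\ba$ in the following cases.
\begin{itemize}
\item $L$ is infinite, and the values are distinct opaque terms not occurring in $\ba$.
\item $L$ is finite, and the value of the $i$th parameter has height $H+i(R+1)$, for $i=1,2,\dots$, where $H$ is some bound on the heights in $\ba$.
\end{itemize}
In both cases, if $u$ is a parameter and $\gamma(u)=t[\ba,\gamma]$ for a pattern $t$ of height at most $R$, then $t$ is $u$. For finite $L$ the reason is that a pattern starting with a symbol has a value whose height is at most $H+R$ or is not congruent to $H$ modulo $R+1$.

\begin{lemma}[Patterns]\mbox{}
\begin{enumerate}
\item Let $s,t$ be $R$-patterns over $\ba$, let $\gamma$ be $R$-fresh for $\ba$, and let $\ba\preceq_{2R}\bb$. If $s[\ba,\gamma]=t[\ba,\gamma]$, then $s[\bb,\delta]=t[\bb,\delta]$ for every $\delta$.
\item Let $\bt$ be a tuple of $R$-patterns over $\ba$, let $\gamma$ be $(R+h)$-fresh for $\ba$, and let $\ba\preceq_{2(R+h)}\bb$. If $L$ is finite, assume that parameters occur in $\bt$ only at levels $\geq h$. Then $(\ba,\bt[\ba,\gamma])\preceq_h(\bb,\bt[\bb,\delta])$ for every $\delta$.
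\end{enumerate}
\end{lemma}

The next lemma copies a finite set of terms from one tuple to another.

\begin{lemma}[Copying]
Let $S$ be a set of at most $R$ ground terms that contains the entries of $\ba$. There are $R$-patterns $\hat t$ over $\ba$, for $t\in S$, with at most $R$ distinct subpatterns in all, and values $\delta$ with $\hat t[\ba,\delta]=t$, such that the maps $\pi(t)=\hat t[\bb,\gamma]$ have the following properties.
\begin{enumerate}
\item If $\ba\preceq_R\bb$, then for every $\gamma$ we have $\pi(\ba)=\bb$, and $\pi(t)=g(\pi(t_1),\dots,\pi(t_m))$ whenever $t=g(t_1,\dots,t_m)$ with $g\in L_0$ and $t,t_1,\dots,t_m\in S$.
\item If $\ba\equiv_{2R}\bb$ and $\gamma$ is $R$-fresh for $\bb$, then $\pi$ is also injective and maps opaque terms to opaque terms.
\end{enumerate}
\end{lemma}

\section{The classification}\label{sec:class}

\begin{theorem}[Negation depth]\label{th:depth}
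Let $L$ have a constant and a symbol of arity at least two. For each fixed $d$, satisfiability over the Herbrand algebra of formulas of depth at most $d$ is complete for the following class.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\ d=0\ $ & $d=1$ & $d=2$ & $d\geq3$\\
\hline
$L$ finite & $\NP$ & $\ \NEXP\ $ & $\SEXP$ & $\ (d-1)$-$\NEXP\ $\\
$L$ infinite\ \ & $\NP$ & $\Sigma_2^p$ & $\ \NEXP\ $ & $(d-1)$-$\NEXP$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}[Quantifier blocks]\label{th:blocks}
For the same languages and each fixed $k$, satisfiability of $\Sigma_k$-formulas is complete for the following class.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\ k=1\ $ & $k=2$ & $k\geq3$\\
\hline
$L$ finite & $\NP$ & $\ \NEXP\ $ & $\ (k-1)$-$\NEXP\ $\\
$L$ infinite\ \ & $\NP$ & $\Sigma_2^p$ & $(k-2)$-$\NEXP$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

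The $\NP$ entries are classical. The upper bounds rest on one lemma. Say that $\phi=\exists\bar z\,M$ has \emph{witnesses of size} $K$ if, whenever $\phi$ holds at $\ba$, there are patterns $\bt$ over $\ba$, with at most $K$ distinct subpatterns in all, such that $M$ holds at $(\ba,\bt[\ba,\gamma])$ for every $\gamma$ that is $K$-fresh for $\ba$.

\begin{lemma}[Locality]
Let $\phi=\exists\bar z\,M$ be in block form, of size at most $n$.
\begin{enumerate}
\item If $\phi$ has no components, it has radius $2n$ and witnesses of size $n$. If in addition $M$ has no negation, then $\phi(\ba)$ and $\ba\preceq_n\bb$ imply $\phi(\bb)$.
\item If all components have radius $h\geq1$, then $\phi$ has radius $2n^{h+2}$ and witnesses of size $n^{h+2}$.
\item If $L$ is finite and $\phi$ has depth $1$, then $\phi$ has radius $6n$.
\item If $L$ is infinite and $\phi$ is a $\Sigma_2$-formula, then $\phi$ has radius $O(n^3)$ and witnesses of size $O(n^3)$.
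\end{enumerate}
\end{lemma}

Part 2 charges one exponential for each block. Parts 3 and 4 identify two situations in which the radius nevertheless stays polynomial, and they are what makes the bounds exact. For infinite $L$ we rewrite every formula or component of depth $1$ as a $\Sigma_2$-formula. Induction then gives these bounds.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \ radius\ \ & \ size of witnesses\ \ \\
\hline
depth $0$, or $\Sigma_1$ & $E_0$ & $E_0$\\
depth $1$, $L$ finite & $E_0$ & $E_1$\\
depth $1$, $L$ infinite & $E_0$ & $E_0$\\
depth $d\geq2$ & $E_{d-1}$ & $E_{d-1}$\\
$\Sigma_k$, $L$ finite & $E_{k-1}$ & $E_{k-1}$\\
$\Sigma_k$ with $k\geq2$, $L$ infinite\ \ & $E_{k-2}$ & $E_{k-2}$\\
\hline
\end{tabular}
\end{center}

\section{Modeling long computations}\label{sec:model}

Write $\pr{s,t}$ for $f(s,t,0,\dots,0)$ and $\pr{s,t,u}$ for $\pr{s,\pr{t,u}}$. The \emph{bits} are $0$ and $1:=\pr{0,0}$. A \emph{rule set} $\rho$ is a finite set of pairs $l\to r$ of terms. We write $u\,\rho\,v$ if $(u,v)$ is a ground instance of one of these pairs. This relation is defined by a formula without negation, and so is its $n$th power:
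\[
\It_0^\rho(u,v)\;:=\;\exists u_0\dots\exists u_n\,\Big(u=u_0\wedge u_n=v\wedge\bigwedge_{i<n}u_i\,\rho\,u_{i+1}\Big).
\]

A computation of length $2^N$ can be recorded in a binary tree of height $N$. A node $\pr{u,v,c}$ claims that $u$ leads to $v$, and $c$ holds two children, one for each half of the computation. Define, with all variables other than $y$ existentially quantified,
\[
\mathit{Split}(y):=\ y=\pr{u,v,\pr{\pr{u,w,c},\pr{w,v,c'}}},
\qquad
\mathit{Step}_\rho(y):=\bigvee_{l\to r\in\rho}y=\pr{l,r,c}.
\]
Let $\kappa$ consist of the rules $\pr{u,v,\pr{x,x'}}\to x$ and $\pr{u,v,\pr{x,x'}}\to x'$, which pass to a child. Let $\kappa'$ be $\kappa$ together with $x\to x$. We inspect the tree with the formulas of the previous stage:
\[
\begin{array}{ll}
\It_{j+1}^\rho(u,v)\;:=\;\exists c\,\big( & \neg\exists y\,(\It_j^{\kappa'}(\pr{u,v,c},y)\wedge\neg\mathit{Split}(y))\ \wedge\\[1mm]
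 & \neg\exists y\,(\It_j^{\kappa}(\pr{u,v,c},y)\wedge\neg\mathit{Step}_\rho(y))\ \big).
\end{array}
\]

\begin{lemma}[Iteration]
Fix $j\geq1$. The formula $\It_j^\rho(u,v)$ holds iff $u$ leads to $v$ in exactly $\exp_j(n)$ steps of $\rho$. It has depth $j+1$ and size $O(n+|\rho|)$. If $L$ is finite, it can be rewritten in polynomial time as a $\Sigma_{j+1}$-formula.
\end{lemma}

\begin{example}\label{ex:num}
Let $\underline 0=0$ and $\underline{m+1}=\pr{0,\underline m}$, and let $\rho$ be the single rule $x\to\pr{0,x}$. For $d\geq2$ the formula $\phi_{d,n}(x):=\It_{d-1}^\rho(0,x)$ has depth $d$ and size $O(n)$. Its only solution is $\underline m$ with $m=\exp_{d-1}(n)$.
\end{example}

\section{Limits of constraint store management}\label{sec:store}

We need little of the semantics of \cite{AV02}. A state is either {\sc error} or a pair $\langle{\cal C};\theta\rangle$ of a finite set of formulas and a substitution. Such a pair is \emph{consistent} if ${\cal C}\theta$ has a solution. Under a given policy, evaluating $\phi$ from the empty state yields a set of states $\langle\emptyset;\epsilon\rangle\sem\phi$. We call the policy \emph{sound} if for all $\phi$:
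\begin{itemize}
\item every $\langle{\cal C};\theta\rangle$ in this set satisfies ${\cal C}\theta\models\phi\theta$;
\item if $\phi$ is satisfiable, the set contains {\sc error} or a consistent state.
\end{itemize}
These are the conclusions of the Soundness Theorem of \cite{AV02} for the empty initial state.

\paragraph{{\bf Policies that always decide}}
Suppose that a sound policy yields neither {\sc error} nor an inconsistent state on formulas of depth $d$. Then the result is nonempty exactly when the formula is satisfiable. So carrying out the evaluation is hard for the class given in Theorem \ref{th:depth}. For $d\geq2$ the time hierarchy theorem rules out an implementation in time $E_{d-2}$. For finite $L$ it rules out polynomial time already at $d=1$.

\paragraph{{\bf Stores of bounded depth}}
A policy may also postpone the decision and return a nonempty store. It is then limited by the formulas that it admits. Stores of depth $1$ include equations, disequations and existential formulas over them. The \emph{size} of a state is the size of ${\cal C}$ plus the size of $\theta$, where the terms of $\theta$ may be stored as a dag.

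\begin{theorem}[Store size]\label{th:store}
Let $L$ have a constant and a symbol of arity at least two, and fix $1\leq e<d$.
\begin{enumerate}
\item There is $\varepsilon>0$ with the following property. Take any sound policy whose resulting stores contain only formulas of depth at most $e$. For every $n\geq2$, evaluating the formula $\phi_{d,n}$ of Example \ref{ex:num} yields {\sc error} or a state of size at least $(\exp_{d-e}(n))^{\varepsilon}$.
\item Every formula of depth $d$ and size $n$ is equivalent to a formula of depth at most $e$ and size $\exp_{d-e}(n^{O(1)})$.
\end{enumerate}
\end{theorem}

So, starting from depth $1$, each further level of negation admitted to the store is worth exactly one exponential in the size of its formulas. In particular, the existential stores suggested in \cite{AV02} need $(d-1)$-fold exponential space on programs of depth $d$, whatever procedure is chosen for \emph{elim}.

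\section{Rationale and Related Work}\label{sec:related}

Decidability of the theory of the Herbrand algebra goes back to Mal'cev \cite{Mal71}. Maher \cite{Mah88} and Comon and Lescanne \cite{CL89} developed it for logic programming. Djelloul, Dao and Fr\"uhwirth \cite{DDF08} give a solver, for finite or infinite trees, that works directly on nested negations.

Non-elementary lower bounds are due to Ferrante and Rackoff \cite{FR79} and Compton and Henson \cite{CH90}. Vorobyov \cite{Vor96} obtained a tower whose height is linear in the length of the formula, and Vorobyov and Voronkov \cite{VV98} proved related bounds for nonrecursive logic programs. The idea of iterating a relation by keeping the intermediate values in a quantified tree is not ours. It is used, for instance, by Colmerauer and Dao \cite{CD03}. What the Iteration Lemma adds is a version that spends one negation per exponential after the first, and the Locality Lemma shows that no version can spend fewer.

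The closest upper bound is that of Zhang, Sipma and Manna \cite{ZSM04}, mentioned in the introduction. We know of no earlier matching bounds for a fixed number $k\geq2$ of blocks with an unrestricted matrix, nor for a fixed positive depth. Pichler \cite{Pic03} proved that $\exists^*\forall^*$-problems over an infinite Herbrand universe are $\NP$-complete when the matrix is in conjunctive normal form. Theorem \ref{th:blocks} shows that for finite $L$ this restriction saves a full exponential. For Presburger arithmetic the analogous classification is due to Haase \cite{Haa14}, and there the levels stay within the weak exponential hierarchy.

Our upper bounds follow the general method of \cite{FR79}, which bounds witnesses by an Ehrenfeucht--Fra\"{\i}ss\'e argument. Part 3 of the Locality Lemma is in the spirit of the observation of Lassez and Marriott \cite{LM87} that excluding instances of a term with repeated variables leaves sufficiently generic terms available.

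We have not treated rational or infinite trees, nor programs without disjunction. Our lower bounds use disjunction in $\It_0^\kappa$, and the classification may differ without it.

\section*{Appendix: the proofs}

\noindent{\bf Proof of the Patterns Lemma}:

\pcase{part 1}
We prove the claim for all $s,t$ of height at most $R$ such that the level of any anchor of one, plus the height of the other, is at most $2R$. The induction is on the sum of the heights.

If one of them is a parameter, then by freshness the other is the same parameter. If both are anchors, use (ii). If both start with a symbol, it is the same symbol, and the induction hypothesis applies to the arguments. Finally let $s$ be an anchor $p$ and $t=g(t_1,\dots,t_m)$. Then $\ba|p$ has head $g$ and $p$ has level below $2R$, so $\bb|p$ has head $g$ by (i). Apply the induction hypothesis to the $i$th child of $p$ and $t_i$, for each $i$.

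\pcase{part 2}
Regard the entries of $\ba$ as anchors of level $0$. Follow a position $p$ of $(\ba,\bt[\ba,\gamma])$, of level at most $h$, down through the patterns, prolonging an anchor once the path enters it. The path never passes below a parameter, because parameters have opaque values or lie at levels $\geq h$. It ends in an $(R+h)$-pattern $s_p$, and the subterms at $p$ of the two tuples are $s_p[\ba,\gamma]$ and $s_p[\bb,\delta]$. If $p$ has level below $h$ and the first of these is not opaque, then $s_p$ is not a parameter, so the heads agree. This gives (i), and part 1 gives (ii). \hfill$\Box$

\pfof{the Copying Lemma}
The \emph{distance} of a term is the least level at which it occurs in $\ba$, or $\infty$ if it does not occur. The entries of $\ba$ have distance $0$, so some $r\in\{1,\dots,R\}$ is not the distance of any element of $S$. Define $\hat t$ by induction on $t\in S$.
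\begin{itemize}
\item If $t$ has distance below $r$, call it \emph{near}, and let $\hat t$ be a position of $t$ of least level.
\item Otherwise, if $t=g(t_1,\dots,t_m)$ with $g\in L_0$ and all $t_i\in S$, let $\hat t=g(\hat t_1,\dots,\hat t_m)$.
\item Otherwise let $\hat t$ be a new parameter, with value $t$ under $\delta$.
\end{itemize}

\pcase{part 1}
By (ii), $\pi(\ba)=\bb$. If $t=g(t_1,\dots,t_m)$ is not near, the equation holds by definition. If $t$ is near, each $t_i$ has distance at most $r$. As $t_i\in S$, it is near too. By (i), $\pi(t)$ has head $g$, and by (ii) its $i$th argument is $\pi(t_i)$.

\pcase{part 2}
Suppose $\hat s[\bb,\gamma]=\hat t[\bb,\gamma]$. The Patterns Lemma, with $\ba$ and $\bb$ exchanged, gives $s=\hat s[\ba,\delta]=\hat t[\ba,\delta]=t$. A near opaque term has an opaque image since $\bb\preceq_{2R}\ba$. Any other opaque term is represented by a parameter, whose fresh value is opaque. \hfill$\Box$

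\pfof{the Locality Lemma}
Let $M$ hold at $(\ba,\bc)$. For each radius claim we take $\bb$ equivalent to $\ba$ at that radius and find values for $\bar z$ over $\bb$. Taking $\bb=\ba$ gives the claims about witnesses.

\pcase{part 1}
Let $S$ consist of the values of the variables and of both sides of all equations in $M$. Then $|S|\leq n$. Apply the Copying Lemma with $R=n$. By its first part, $\pi$ preserves the true equations, which suffices if $M$ has no negation. By its second part, $\pi$ also preserves the false ones.

\pcase{part 2}
Let $S$ consist of the subterms of $(\ba,\bc)$ at levels at most $h$. Then $|S|\leq R:=n^{h+2}$. Take $\pi$ as in the second part of the Copying Lemma. By induction on the level, $(\bb,\pi(\bc))$ has the same positions up to level $h$ as $(\ba,\bc)$, and its subterm at such a position $p$ is $\pi((\ba,\bc)|p)$. Below level $h$ the heads in $L_0$ and opacity are preserved. As $\pi$ is injective, $(\ba,\bc)\equiv_h(\bb,\pi(\bc))$. Hence $M$ holds at the latter tuple.

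For later use, take $\ba$ empty. The argument shows that every tuple of at most $n$ terms is $\equiv_h$-equivalent to one stored in a dag of size $n^{O(h)}$.

\pcase{part 3}
Apply the Copying Lemma with $R=n$ to the entries of $\ba$ and $\bc$. In the patterns for $\bc$, replace each parameter by its value under $\delta$, with every subterm at level $n$ of that value replaced by a new parameter. We obtain $2n$-patterns $\bt$, with parameters only at levels $\geq n$, and values $\delta'$ with $\bt[\ba,\delta']=\bc$.

Let $\ba\equiv_{6n}\bb$, let $\gamma$ be $3n$-fresh for $\bb$, and put $\bar d=\bt[\bb,\gamma]$. Then $\bar d=\pi(\bc)$ for suitable values of the old parameters. So the flat equations that hold at $(\ba,\bc)$ hold at $(\bb,\bar d)$. The second part of the Patterns Lemma, with $\ba$ and $\bb$ exchanged, gives $(\bb,\bar d)\preceq_n(\ba,\bc)$. The components have no negation, so by part 1 a component that is false at $(\ba,\bc)$ is false at $(\bb,\bar d)$. As $M$ is a positive combination of equations and negated components, it holds at $(\bb,\bar d)$.

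\pcase{part 4}
Here $M=\neg\chi$ with $\chi=\exists\bar y\,M'$ and $M'$ quantifier-free. We maintain patterns $\bt$ over $\ba$ and values $\delta$ with $\bt[\ba,\delta]=\bc$. Initially $\bt$ consists of distinct parameters, and $\delta$ sends them to the entries of $\bc$. Let $\gamma$ send the parameters to distinct opaque terms that do not occur in $\ba$, $\bb$ or $\bc$. Let $K$ be the number of distinct subpatterns of $\bt$ that start with a symbol, and let $\ell$ bound the levels of its anchors. Initially $K=\ell=0$.

Suppose that $\chi$ holds at $\ba'=(\ba,\bt[\ba,\gamma])$. We show how to remove a parameter. By the proof of part 1 there are values $\bar e$ for $\bar y$ satisfying $M'$ such that the sides of all equations of $M'$ are values of $n$-patterns over $\ba'$, with at most $n$ subpatterns in all. These patterns have a set $Y$ of parameters of their own. Give them further distinct opaque values, not occurring in $\ba'$ or $\bc$, and extend both $\gamma$ and $\delta$ by these values. An anchor of $\ba'$ of level at most $n$ can be written as a subpattern of $\bt$ or as an anchor of $\ba$ of level at most $\ell+n$. So the sides of the equations are values of patterns over $\ba$, with anchors of level at most $\ell+n$ and with at most $K+n$ subpatterns, counting those of $\bt$, that start with a symbol.

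Let $\sigma$ be the endomorphism of the free $L_0$-algebra that sends $\gamma(u)$ to $\delta(u)$ for each parameter $u$ of $\bt$ and fixes all other opaque terms. Then $\sigma(s[\ba,\gamma])=s[\ba,\delta]$ for all the patterns $s$ above. The formula $M'$ is true at $(\ba',\bar e)$ and false at its image $(\ba,\bc,\sigma(\bar e))$. True equations remain true under $\sigma$, so some false equation becomes true. Its sides are given by patterns $s,s'$ whose values differ under $\gamma$ and agree under $\delta$.

Descend in $s$ and $s'$ simultaneously, prolonging anchors when necessary, and keeping this property. If neither pattern is a parameter of $\bt$, their values under $\gamma$ have the same head in $L_0$, and we pass to an argument where they differ. Eventually we reach a parameter $u$ of $\bt$ on one side and a pattern $w\neq u$ on the other, with $\delta(u)=w[\ba,\delta]$. On the side of $u$ the path met no anchor, so it has length at most $K+n$. Hence the anchors of $w$ have level at most $\ell+K+2n$. The pattern $w$ does not contain $u$, since terms are finite. It contains no parameter from $Y$, since $\delta(u)$ is an entry of $\bc$.

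Replace $u$ by $w$ in $\bt$. This preserves $\bt[\ba,\delta]=\bc$ and removes one parameter. It increases $K$ by at most $n$ and $\ell$ by at most $K+2n$. So after at most $n$ rounds $\chi$ is false at $(\ba,\bt[\ba,\gamma])$. At that point $K\leq n^2$, and $\bt$ consists of $R$-patterns for $R=n^3+2n^2$, with $O(n^3)$ subpatterns in all. Any other fresh $\gamma$ serves equally well, by a permutation of the opaque terms. This gives the witnesses.

If $\ba\equiv_{2(R+2n)}\bb$, the second part of the Patterns Lemma, used in both directions, gives $(\ba,\bt[\ba,\gamma])\equiv_{2n}(\bb,\bt[\bb,\gamma])$. As $\chi$ has radius $2n$, the formula $\phi$ holds at $\bb$. \hfill$\Box$

\pfof{the Iteration Lemma}
Assume that $\It_j$ expresses $N=\exp_j(n)$ steps, as it does for $j=0$. Then $\It_{j+1}^\rho(u,v)$ says that for some $c$, all terms reached from $\pr{u,v,c}$ in at most $N$ steps of $\kappa$ satisfy $\mathit{Split}$, and those reached in exactly $N$ steps satisfy $\mathit{Step}_\rho$.

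If this holds, downward induction on $i$ shows that for each $\pr{u',v',c'}$ reached in $i\leq N$ steps, $u'$ leads to $v'$ in $2^{N-i}$ steps of $\rho$. Conversely, given a computation of length $2^N$, halve it repeatedly to build the tree. To a node for a single step from $u'$ to $v'$ give the third entry $\pr{\pr{u',0,0},\pr{0,v',0}}$, so that it satisfies $\mathit{Split}$ as well.

The depth of $\It_{j+1}$ is the maximum of $2$ and the depth of $\It_j$ plus one. This gives the stated depth. For fixed $j$ the size bound is immediate.

Now let $L$ be finite. For a term $l$ without repeated variables, ``$y$ is not an instance of $l$'' is expressed by a formula $\mathit{Clash}_l(y)$ of size $O(|l|)$ without negation. If $l$ is a variable, this formula is $0=1$. If $l=g(l_1,\dots,l_m)$, it says that $y$ has one of the finitely many other heads, or that $y=g(y_1,\dots,y_m)$ and $\mathit{Clash}_{l_i}(y_i)$ holds for some $i$.

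For arbitrary $l$, obtain $l^\circ$ by renaming the occurrences of variables apart. Then $y$ is not an instance of $l$ iff $\mathit{Clash}_{l^\circ}(y)$ holds, or $y$ is an instance of $l^\circ$ in which two copies of the same variable differ. Hence $\neg\mathit{Split}$ and $\neg\mathit{Step}_\rho$ are equivalent to $\Sigma_1$-formulas of polynomial size. As $\It_0$ is a $\Sigma_1$-formula, induction shows that $\It_j$ can be written as a $\Sigma_{j+1}$-formula. \hfill$\Box$

\pfof{Theorems \ref{th:depth} and \ref{th:blocks}}

\pcase{upper bounds}
Add the free variables to the first block. Store tuples as dags in which equal subterms are shared, with opaque terms as numbered constants. Suppose that $\exists\bar z\,M$ has witnesses of size $K$ and that its arguments are stored in a dag of size $m$. A \emph{candidate} is a list of at most $K$ subpatterns, in which anchors are given as nodes of the dag. It takes $O(Kn\log(m+K+n))$ bits. To test it, add fresh values and the new nodes to the dag, and evaluate $M$ recursively. The new dag has size polynomial in $m$, $K$ and $n$. The formula is true iff some candidate passes.

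Suppose that the outer block has witnesses of size $E_j$, with $j\geq1$, and all inner blocks have witnesses of size $E_{j-1}$. The recursion has a fixed number of levels, so all dags have size $E_j$. Each inner block therefore has $E_j$ candidates. Guess the outer candidate and search the inner ones exhaustively. This is a $j$-$\NEXP$ algorithm, and by the table in Section \ref{sec:class} it covers all entries of that form.

For depth $0$ and $\Sigma_1$, the single candidate has polynomial size. For depth $1$ and $\Sigma_2$ over infinite $L$, both candidates have polynomial size, which gives $\Sigma_2^p$.

There remains depth $2$ over finite $L$. Guess the outer candidate and a set of components whose falsity makes $M$ true. Then universally choose one of these components and a candidate for it, and check that the candidate fails. Both candidates have size $E_1$, and the remaining components, of depth $0$, are evaluated exhaustively in time $E_1$. This gives $\SEXP$.

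\pcase{lower bounds from iteration}
Take a nondeterministic one-tape Turing machine running in time $\exp_j(n)$, where $j\geq1$ and $n$ is polynomial in the length of the input. Code states and letters by distinct ground terms. Code a configuration by $\pr{q,l,r}$, where $l$ and $r$ list the two halves of the tape and $0$ is the empty list. Each transition is a finite set of rules, such as $\pr{q,l,\pr{b,r}}\to\pr{q',\pr{b',l},r}$, with separate rules for the ends of the lists. Let accepting configurations lead to themselves. The machine accepts iff
\[
\exists l\,\exists r\ \It_j^\rho(\mathit{start},\pr{q_{\mathrm{accept}},l,r}).
\]
So $j$-$\NEXP$-hardness holds for depth $j+1$, and hence for $\Sigma_{j+2}$, over every $L$. Over finite $L$ it holds for $\Sigma_{j+1}$.

\pcase{propositional lower bounds}
For a propositional formula $B$, obtain $[B]$ by pushing negations to the variables and replacing the literals $b$ and $\neg b$ by $b=1$ and $b=0$. The condition that $b$ is a bit is $b=0\vee b=1$. Neither formula contains a negation. With the variables restricted to bits, $\exists\bar x\,[B]$ gives $\NP$-hardness at depth $0$, and $\exists\bar x\,\neg\exists\bar y\,[\neg B]$ gives $\Sigma_2^p$-hardness at depth $1$.

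\pcase{depths $1$ and $2$ over finite $L$}
Let $A,A'$ range over the functions $\{0,1\}^n\to\{0,1\}$ and $\bar\imath$ over tuples of bits. Let $B$ be a propositional formula in the bits $\bar\imath$ and in values of the functions at tuples of these bits. Truth of $\exists A\,\forall\bar\imath\,B$ is $\NEXP$-hard, and truth of $\exists A\,\forall A'\,\exists\bar\imath\,B$ is $\SEXP$-hard; see \cite{BFL91,HKLV16}. Both facts come from the usual tableau construction. In the second, $A$ holds the existential moves, and $A'$ holds the universal moves and the tableau. Then $B$ says that $\bar\imath$ locates an error in the tableau or an accepting state.

Represent a function by the full tree of pairs with $n$ levels of pairs and bits at the leaves. Let $\lambda$ consist of the rules $\pr{x,x'}\to x$ and $\pr{x,x'}\to x'$. These trees are exactly the solutions of
\[
\begin{array}{ll}
\mathit{Table}(z)\;:=\; & \neg\exists y\,\big(\bigvee_{i<n}z\,\lambda^i\,y\ \wedge\ \mathit{Clash}_{\pr{x,x'}}(y)\big)\ \wedge\\[1mm]
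 & \neg\exists y\,\big(z\,\lambda^n\,y\ \wedge\ \mathit{Clash}_0(y)\wedge\mathit{Clash}_1(y)\big),
\end{array}
\]
which has depth $1$. That $z$ has the value $b$ at $(i_1,\dots,i_n)$ is expressed without negation. We quantify existentially over $y_0,\dots,y_n$ and $w_1,\dots,w_n$ in
\[
y_0=z\ \wedge\ y_n=b\ \wedge\ \bigwedge_{k=1}^n\big((i_k=0\wedge y_{k-1}=\pr{y_k,w_k})\vee(i_k=1\wedge y_{k-1}=\pr{w_k,y_k})\big).
\]
Let $\{B\}$ say that there are bits $\bar\imath$, and table values at the required tuples, that satisfy $[B]$. This formula has no negation. The two kinds of sentences translate into
\[
\exists z\,(\mathit{Table}(z)\wedge\neg\{\neg B\})
\quad\mbox{and}\quad
\exists z\,(\mathit{Table}(z)\wedge\neg\exists z'\,(\mathit{Table}(z')\wedge\neg\{B\})).
\]
These have depths $1$ and $2$. \hfill$\Box$

\pfof{Theorem \ref{th:store}}

\pcase{part 1}
Put $m=\exp_{d-1}(n)$. The formula $\phi_{d,n}$ is satisfiable. So if there is no {\sc error}, the result contains a consistent state $\langle{\cal C};\theta\rangle$, of size $s\geq2$ say. Let $\psi(x)$ say that $x$ is the value of $x\theta$ under some solution of ${\cal C}\theta$. Rename the variables of the state and name each node of the dag of $\theta$ by an existential variable. This writes $\psi$ with size $O(s)$ and depth at most $e$. By soundness, $\underline m$ is its only solution.

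By the table in Section \ref{sec:class}, $\psi$ has radius $h=\exp_{e-1}(s^c)$ for a constant $c$. If $h<m$, then $\underline m\equiv_h\underline{m+1}$: up to level $h$ each of the two terms consists of a spine of distinct pairs with $0$ at all other positions. Then $\underline{m+1}$ would be a second solution. Hence $\exp_{e-1}(s^c)\geq\exp_{d-1}(n)$, that is, $s^c\geq\exp_{d-e}(n)$.

\pcase{part 2}
It suffices to turn a formula of depth $2$ into an equivalent one of depth $1$ and size $E_1$. Doing so for the subformulas directly under $d-2$ negations lowers the depth from $d$ to $d-1$, and we repeat this $d-e$ times.

Let $\phi(\bar x)=\exists\bar z\,M$ have depth $2$. Its components have a polynomial radius $h$. By the remark in part 2 of the proof of the Locality Lemma, every value of $(\bar x,\bar z)$ is $\equiv_h$-equivalent to a tuple stored in a dag of size $E_1$. Code these dags by bit strings $w$ of one length $E_1$. Then $\phi$ holds iff there are $\bar z$ and a valid code $w$ such that
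\begin{itemize}
\item[(a)] $(\bar x,\bar z)$ is $\equiv_h$-equivalent to the tuple coded by $w$, and
\item[(b)] $M$ holds at the tuple coded by $w$.
\end{itemize}
A Boolean circuit can be described by a formula of linear size without negation, with one existential variable and one truth table per gate. So we may use any bit that is computable from $w$ in time $E_1$. Validity of $w$ is such a bit. So are the facts about the coded tuple up to level $h$: which positions exist, what their heads are, and which of them carry equal subterms.

For (a), take an existential variable $v_p$ for each of the $E_1$ possible positions of level at most $h$, with the variables $\bar x,\bar z$ at level $0$. Impose the following conditions, each in the form ``the relevant bit is $0$, or \dots''. If $p$ has level below $h$ and head $g\in L_0$, then $v_p$ is $g$ applied to the variables of its children. If $p$ has level below $h$ and is opaque, then $\neg\exists\bar y\;v_p=g(\bar y)$ for each $g\in L_0$. For existing positions $p,q$ we require $v_p=v_q$ or $\neg(v_p=v_q)$, as the coded tuple dictates. This expresses (a) with depth $1$.

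For (b), replace each flat equation of $M$ by the condition that its computed truth value is $1$. A component holds at the coded tuple iff some candidate of size $E_1$ passes a test that runs in time $E_1$, as in the proof of the upper bounds. So it can be replaced by a formula without negation that guesses the candidate and describes the circuit for the test. The result has depth $1$ and size $E_1$. \hfill$\Box$

\end{document}
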